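\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\la{\leftarrow}
\def\ra{\rightarrow}
\def\ret{\trianglelefteq}
\def\wret{\trianglelefteq_{e}}
\def\id{\mathit{id}}
\def\Nat{\mathit{Nat}}
\def\Prop{\mathit{Prop}}
\def\df{\mathrm{def}}
\newcommand{\er}[1]{\|#1\|}
\newcommand{\view}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\vspace{8pt}\noindent{\bf #1}}
\newcommand{\pf}{\par\noindent{\bf Proof:} }

\begin{document}
\begin{center}
{\Large{\bf The Transfinite Order of Polymorphic Types:\\
Retractions, Universal Types and the Ordinal $\omega^{\omega}$}}\\[20pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

To each type of Girard's system $F$ we assign a computable ordinal below
$\omega^{\omega}$, equal to the usual order on simple types, and we show that
the order of a $\beta\eta$-retract of a type never exceeds the order of this
type. A set of closed types has a universal type, of which all its members are
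retracts, if and only if their orders are bounded below $\omega^{\omega}$. When
the argument of a type operator $\Phi$ occurs on the left of an arrow, the
relation ``$\Phi(A)$ is a retract of $B$'' is well-founded, of height exactly
$\omega^{\omega}$. With a slightly modified order, these results also hold when
terms are compared after erasing their types.

\section*{Introduction}

Higher order matching problems are classified by the {\it order} of their
types. In the note where he shows matching to be undecidable in system $F$,
Dowek \cite{Dowek} gives the order $\infty$ to every type in which a quantified
variable occurs. We show that this value can be resolved into a hierarchy of
ordinals, and we determine the length of this hierarchy.

A notion of order can be tested on the matching problem $g \circ f = \id$, with
unknowns $f:A \ra B$ and $g:B \ra A$. When it has a solution, $A$ is called a
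{\it retract} of $B$ \cite{BL} \cite{LPS}, and the order of $A$ should be at
most that of $B$. For simple types this was proved by Padovani \cite{Padovani}
with one atom, and by Regnier and Urzyczyn \cite{RU} with many. For polymorphic
types and $\beta$-equivalence alone, Sp{\l}awski and Urzyczyn \cite{SU} proved
that the depth of the syntax tree is monotone. With $\beta\eta$-equivalence this
fails. Regnier and Urzyczyn showed that the order computed by ignoring the
quantifiers is not monotone either, and proved instead that the free variables
of $A$ are free in $B$.

We define an order $o(A) < \omega^{\omega}$ for the types of system $F$ and
prove three theorems.
\begin{enumerate}
\item If $A$ is a retract of $B$ then $o(A) \leq o(B)$.
\item For each $r$ there is one closed type of which all the closed types of
order less than $\omega^{r}$ are retracts. So unbounded order is the only
obstacle to the existence of a universal type.
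\item If $P$ occurs on the left of an arrow in $\Phi(P)$, the relation
``$\Phi(A)$ is a retract of $B$'' is well-founded of height $\omega^{\omega}$.
So no smaller ordinal can serve as a scale of orders.
\end{enumerate}
As in \cite{RU}, the terms $f$ and $g$ may have free variables. Each theorem has
a version in which $g \circ f$ is only required to be the identity as an untyped
term. The order is then computed after eliminating the quantifiers whose
variable has no negative occurrence.

The first theorem is the difficult one. We record the computation of
$g \circ f$ as a dialogue in which each side hides type definitions from the
other. This bookkeeping is in the style of syntactic type abstraction \cite{GMZ}
and of operational game semantics \cite{LL}. We then replay the dialogue in the
universal covering of a graph. The fact that it remains well-typed there forces
variables that interact in $A$ to be carried by variables that interact in $B$.

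\section{Retractions in System $F$}

We follow the notations of \cite{Dowek}, writing $\Pi X.T$ and $\lambda X.t$ for
$\Pi X:\Prop.T$ and $\lambda X:\Prop.t$, and omitting the types of bound
variables. The symbol $\equiv$ denotes $\beta\eta$-equivalence, for both kinds
of abstraction. Reduction is strongly normalizing and confluent on well-typed
terms \cite{GLT} \cite{Geuvers}, and confluent on untyped terms. The
{\it erasure} $\er{t}$ is the untyped term obtained by deleting from $t$ the
type annotations, type abstractions and type arguments. We let
$\bot = \Pi X.X$, and we write $\Nat$ for the type of the Church naturals
$\overline{n}$. An occurrence in a type is {\it positive} or {\it negative}
according as it is on the left of an even or an odd number of arrows. A
quantifier is {\it vacuous} if its variable does not occur in its scope.

\head{Definition:} Retract

We write $A \ret B$ if in some context there are a {\it coder} $f:A \ra B$ and a
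{\it decoder} $g:B \ra A$ such that $g \circ f \equiv \id$. We write
$A \wret B$ if there are such terms with $\er{g \circ f} \equiv \id$.

\vspace{8pt}
The first relation implies the second. Replacing each term variable $z:T$ of the
context by $(\delta~T)$, we may suppose that its only term variable is
$\delta:\bot$. Both relations are then seen to be reflexive, transitive and
stable under substitution of types. They are also {\it compatible} with the
structure of types, on both sides of an arrow. Indeed, retractions $(f,g)$ for
the domain and $(f',g')$ for the codomain give the coder
$\lambda h.f' \circ h \circ g$ and the decoder $\lambda h.g' \circ h \circ f$,
and under a quantifier we take $\lambda h.\lambda X.(f~(h~X))$ and
$\lambda h.\lambda X.(g~(h~X))$.

\head{Definition:} Action of a Type

Let $\Phi(X_{1},...,X_{n})$ be a type, $f_{i}:S_{i} \ra T_{i}$ and
$g_{i}:T_{i} \ra S_{i}$. The term
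$\Phi[\vec{f},\vec{g}]:\Phi(\vec{S}) \ra \Phi(\vec{T})$ is $f_{i}$ if
$\Phi = X_{i}$, the identity if $\Phi$ is another variable, and otherwise:
$$(\Phi \ra \Phi')[\vec{f},\vec{g}] =
\lambda h.\Phi'[\vec{f},\vec{g}] \circ h \circ \Phi[\vec{g},\vec{f}]
\qquad
(\Pi X.\Phi)[\vec{f},\vec{g}] =
\lambda h.\lambda X.(\Phi[\vec{f},\vec{g}]~(h~X))$$
By induction on $\Phi$, if $g_{i} \circ f_{i} \equiv \id$ for all $i$ then
$\Phi[\vec{g},\vec{f}] \circ \Phi[\vec{f},\vec{g}] \equiv \id$.

\head{Remark:} We let
$[S_{0},...,S_{n}] = \Pi R.(S_{0} \ra ... \ra S_{n} \ra R) \ra R$. Each $S_{j}$
is a retract of this type of tuples, the other components being filled in with
$\delta$. Also, since the equality test on naturals is representable, for any
terms $t_{0},...,t_{n}$ of a type $T$ there is a term $s:\Nat \ra T$ such that
$(s~\overline{j}) \equiv t_{j}$ for all $j \leq n$.

\section{The Order of a Type}

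\head{Definition:} Tree Form

A type is in {\it tree form} if it is
$\Pi \vec{X}.C_{1} \ra ... \ra C_{m} \ra V$, where $V$ is a variable and the
$C_{i}$ are in tree form. We see it as a tree whose root {\it binds} $\vec{X}$,
has the {\it target} $V$, and has the roots of the $C_{i}$ as children. We write
$A_{w}$ for the type found at the node $w$ of $A$, quantifiers included. The
bound variables are taken distinct from each other and from the free ones.

\vspace{8pt}
Moving the quantifiers out of the right-hand sides of arrows turns any type into
an isomorphic type in tree form. The following notions are defined for an
arbitrary type through its tree form.

\head{Definition:} Graph, Block, Rank

The {\it graph} of $A$ has as vertices the nodes and the bound variables of $A$.
It has an edge between $X$ and $w$ when $X$ is free in $A_{w}$. A variable with
no edge is {\it isolated}. The {\it depth} of a node is its distance to the root
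in the tree, and a variable bound at a node of depth $d$ has depth $d+1$. The
vertices {\it below} $w$ are the strict descendants of $w$ and the variables
bound at $w$ or at these descendants.

A {\it block} is a connected component of the graph that contains a node. The
{\it rank} of a block $K$ is the greatest $r$ for which there are nonempty
connected subsets $K_{0} \supseteq K_{1} \supseteq ... \supseteq K_{r}$ of $K$
whose least depths are strictly increasing. The root forms a block by itself, of
rank $0$.

\head{Proposition 1:} For each block $K$ other than that of the root, there is a
unique node $w \notin K$ with a child in $K$. All the vertices of $K$ are below
$w$.

\pf Such a node exists since the root is not in $K$. An edge that leaves the set
of vertices below $w$ joins a node $w'$ of this set to a variable bound strictly
above $w$. This variable is free in $A_{w}$, so $w'$ is in the block of $w$.
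Hence $K$ does not leave this set. If $w_{1}$ and $w_{2}$ both have the
property, each has a child below the other, so they are equal.

\head{Definition:} Order

We call $w$ the {\it parent} of $K$, and $K$ a {\it successor} of the block of
$w$. The blocks thus form a finite tree. With ordinal addition and
$\max \emptyset = 0$, we let:
$$o(K) = \max \{o(K')~|~K'~\mbox{is a successor of}~K\}
+ \omega^{\mathrm{rank}(K)}$$
The {\it order} $o(A) < \omega^{\omega}$ is the order of the block of the root.

\head{Remark:} In a simple type each node is a block of rank $0$, and we get the
usual order. The type $\Nat = \Pi P.P \ra (P \ra P) \ra P$ has, besides its
root, one block of rank $1$, so its order is $\omega + 1$. The types
$$\Nat \ra \Nat \qquad \Pi X.(\Nat \ra X \ra X) \ra X \qquad
\Pi X.(\Pi Y.(Y \ra X) \ra Y) \ra X$$
have orders $\omega + 2$, $\omega \cdot 2 + 1$ and $\omega^{2} + 1$.

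\head{Proposition 2:} If $P$ occurs on the left of an arrow in $\Phi(P)$, then
$o(A) < o(\Phi(A))$ for every type $A$.

\pf Some node $w$ of $\Phi$ other than the root has the target $P$. In the tree
form of $\Phi(A)$ this node receives the quantifiers and the children of the
root of $A$. The other blocks of $A$ remain blocks, with the same orders, and
those whose parent was the root now have the parent $w$. So the block of $w$ has
order at least $o(A)$. It is not the block of the root, and a block has a
strictly greater order than its successors.

\head{Definition:} The type $A^{\flat}$ is obtained from $A$ by deleting each
quantifier whose variable has no negative occurrence in its scope, and replacing
this variable by $\bot$.

\vspace{8pt}
The next two propositions are elementary facts about the terms whose erasure is
the identity, which are Mitchell's retyping functions \cite{Mitchell}.

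\head{Proposition 3:} $A \wret A^{\flat}$ and $A^{\flat} \wret A$.

\pf Suppose that $X$ has no negative occurrence in $C(X)$. Then $g$ does not
occur in $C[f,g]$. With $f = \lambda z:\bot.(z~X)$, the terms
$\lambda h.(h~\bot)$ and $\lambda h.\lambda X.(C[f,g]~h)$ go back and forth
between $\Pi X.C(X)$ and $C(\bot)$, and their erasures are equivalent to the
identity. We conclude by compatibility and transitivity.

\head{Proposition 4:} Let $C$ be a type in tree form and let $\rho$ and $\rho'$
be substitutions of types for its free variables. Let $u:C\rho$ be a variable
and $t:C\rho'$ a term such that $\er{t} \equiv u$. If $X$ has a positive free
occurrence in $C$ and $X\rho$ is a variable, then $X\rho'$ is this variable,
possibly preceded by vacuous quantifiers. For a negative occurrence, the same
holds with $\rho$ and $\rho'$ exchanged.

\pf By induction on $C = \Pi \vec{X}.C_{1} \ra ... \ra C_{m} \ra V$. We apply
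$t$ to new variables $\vec{X}, u_{1}, ..., u_{m}$, then to further new type and
term variables $\vec{z}$ until its type is a variable. The normal form of this
term is atomic. Comparing erasures, it is
$(u~\vec{T}~t_{1}~...~t_{m}~\vec{q}\,)$, where $\er{t_{i}} \equiv u_{i}$ and
$\vec{q}$ contains as many term arguments as $\vec{z}$.

If the occurrence is the target $V$ and $X\rho$ is a variable, then $\vec{q}$ is
empty. So $\vec{z}$ contains only type variables and
$X\rho' = \Pi \vec{z}.X\rho$. If the occurrence is in $C_{i}$, where it has the
opposite sign, we apply the induction hypothesis to $u_{i}:C_{i}\rho'$ and
$t_{i}:C_{i}\rho[\vec{X} \la \vec{T}]$.

\section{The Dialogue Between a Coder and a Decoder}

In this section and the next, $A$ and $B$ are types in tree form, and
$f:A \ra B$ and $g:B \ra A$ are terms in a context $\Gamma$. We make one of the
following hypotheses.
\begin{itemize}
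\item[(I)] $g \circ f \equiv \id$.
\item[(II)] $\er{g \circ f} \equiv \id$, the types written in $f$ and $g$ have
no vacuous quantifier, and each non-isolated bound variable of $A$ occurs
positively in $A_{c}$ for some child $c$ of the node that binds it.
\end{itemize}

\head{Definition:} Protocol

A {\it protocol} is a list of declarations of new variables. Each has a
{\it side} $s \in \{0,1\}$ and a natural number as its {\it date}, and the dates
do not decrease along the list. A declaration of side $s$ is one of the
following:
\begin{itemize}
\item a {\it private} type variable $X$,
\item a {\it private} term variable $u:C$, where $C$ is an $s$-type,
\item a {\it type link} $Y$, with a definition $\df(Y)$ which is an $s$-type,
\item a {\it term link} $y$, with a type $D_{y}$ in tree form whose free
variables are earlier type links or variables of $\Gamma$, and a definition
$\df(y)$ which is an $s$-term of type $D_{y}\view{s}$.
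\end{itemize}
Here $D\view{s}$ is $D$ with the type links of side $s$ replaced by their
definitions. The $s$-types and $s$-terms are those of the following context,
formed from the earlier declarations: $\Gamma$, the private variables of side
$s$, the type links of side $1-s$ as plain type variables, and the term links
$y$ of side $1-s$ as plain variables of type $D_{y}\view{s}$. Thus neither side
sees the definitions of the other.

The {\it unfolding} $\widehat{t}$ of a term or a type is obtained by replacing
links by their definitions until none is left. As $D\view{0}$ and $D\view{1}$
have the same unfolding, unfolding preserves typing.

\head{Definition:} State

Let $V$ be a variable which is an $s$-type. A {\it stack} for $(s,V)$ is one of
the following:
\begin{itemize}
\item the empty stack, provided $\widehat{V}$ is a variable,
\item $\vec{q} \cdot \sigma$, provided $V$ is a link, $\vec{q}$ is a possibly
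empty list of $(1-s)$-types and $(1-s)$-terms which, as arguments, take the type
$\df(V)$ to a variable $V'$, and $\sigma$ is a stack for $(1-s,V')$.
\end{itemize}
A {\it state} $(t,\sigma)$ consists of an $s$-term $t$ whose type is a variable
$V$, and of a stack for $(s,V)$. Its unfolding is $\widehat{t}$ applied to the
unfoldings of the successive lists of $\sigma$. This is a well-typed term.

\head{Definition:} Evaluation

Let $(t,\sigma)$ be a state as above. If $t$ has a head $\beta$-redex, we
contract it. If the head of $t$ is private or in $\Gamma$, we stop. Otherwise
the head is a link $y$. We write
$D_{y} = \Pi \vec{Y}.D_{1} \ra ... \ra D_{n} \ra Z$, with $\vec{Y}$ new. Since
$V$ is a variable, we have $t = (y~\vec{T}~t_{1}~...~t_{n}~\vec{q}\,)$.

We then {\it call} $y$. This {\it creates}, on side $s$, the type links
$\vec{Y}$ with definitions $\vec{T}$, and term links $y_{i}$ with types $D_{i}$
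and definitions $t_{i}$. The term $t' = (\df(y)~\vec{Y}~y_{1}~...~y_{n})$ is a
$(1-s)$-term of type $Z\view{1-s}$. If $Z$ is a link of side $s$, the next state
is $(t',\vec{q} \cdot \sigma)$. If not, then $Z\view{s} = Z$, so $\vec{q}$ is
empty and $V = Z$. There are then two cases.
\begin{itemize}
\item If $\sigma$ is empty, then $\widehat{Z}$ is a variable, hence so is
$Z\view{1-s}$. The next state is $t'$ with the empty stack.
\item If $\sigma = \vec{q}\,' \cdot \sigma'$, then $t'$ has type $\df(Z)$. The
next state is $((t'~\vec{q}\,'),\sigma')$.
\end{itemize}

\head{Proposition 5:} Evaluation terminates.

\pf A contraction reduces the unfolding of the state and a call leaves it
unchanged. So there are finitely many contractions. If a call of $y$ is
immediately followed by another call, the link called is the head of $\df(y)$,
which was declared before $y$. So there is no infinite sequence of consecutive
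calls.

\head{Definition:} The Dialogue

We build a protocol by visiting the nodes of $A$ by increasing depth. Along the
way we define substitutions $\rho_{0}$ and $\rho_{1}$ on the bound variables of
$A$, such that $X\rho_{0}$ and $X\rho_{1}$ unfold to $X$ when $X$ is not
isolated. To each node $w$, of depth $d$ and with $s = d \bmod 2$, we attach:
\begin{itemize}
\item a private variable $u_{w}:A_{w}\rho_{s}$ of side $s$ and date $d$,
\item a $(1-s)$-term $t_{w}:A_{w}\rho_{1-s}$, containing no link of date greater
than $d$, such that $\er{\widehat{t_{w}}} \equiv u_{w}$, and even
$\widehat{t_{w}} \equiv u_{w}$ in case (I).
\end{itemize}
For the root $w$, we declare on side $0$ and at date $0$ the variable $u_{w}:A$
and a link $y_{0}$ with type $B$ and definition $(f~u_{w})$. We let
$t_{w} = (g~y_{0})$.

Now let $w$ be a node of depth $d$ that binds $\vec{X}$ and has the children
$c_{1},...,c_{m}$. All the declarations made while visiting $w$ get the date
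$d+1$. On side $1-s$, we declare $\vec{X}$ as private variables, we let
$X_{j}\rho_{1-s} = X_{j}$, and we declare the variables $u_{c_{i}}$. The type of
$(t_{w}~\vec{X}~u_{c_{1}}~...~u_{c_{m}})$ unfolds to a variable, so this term
forms a state with the empty stack. We evaluate this state.

The erasure of its unfolding remains equivalent to
$(u_{w}~u_{c_{1}}~...~u_{c_{m}})$. So the term of the last state has the head
$u_{w}$. It is thus an $s$-term $(u_{w}~\vec{T}~t_{1}~...~t_{m}~\vec{q}\,)$,
with $\er{\widehat{t_{i}}} \equiv u_{c_{i}}$. We let $X_{j}\rho_{s} = T_{j}$ and
$t_{c_{i}} = t_{i}$.

In case (I), confluence gives $\widehat{T_{j}} = X_{j}$ and
$\widehat{t_{i}} \equiv u_{c_{i}}$. In case (II), a non-isolated $X_{j}$ occurs
positively in some $A_{c_{i}}$. By Proposition 4 applied to $u_{c_{i}}$ and
$\widehat{t_{i}}$, the type $\widehat{T_{j}}$ is $X_{j}$ preceded by vacuous
quantifiers. But it is obtained by substitutions from variables and from types
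written in $f$ and $g$, and substitution creates no vacuous quantifier. So again
$\widehat{T_{j}} = X_{j}$, and the required properties are maintained.

\section{The Monotonicity of the Order}

We now work in the protocol obtained when all the nodes have been visited.

\head{Definition:} The Graph of Links

The graph $H$ has the links as vertices, and an edge between $Y$ and $y$ when
$Y$ is free in $D_{y}$. The map $\pi$ sends $y_{0}$ to the root of $B$. It sends
the links created by a call of $y$ to the corresponding bound variables and
children of $\pi(y)$. Since $D_{y}$ is $B_{\pi(y)}$ with variables renamed to
links, $\pi$ sends the edges of $H$ to edges of the graph of $B$. If $M$ is a
component of $H$ containing a term link, we write $o(M)$ and $\mathrm{rank}(M)$
for the order and the rank of the block of $B$ that contains $\pi(M)$.

\head{Proposition 6:} (a) Let $N' \subseteq N$ be nonempty connected subsets of
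$H$. If the least date in $N'$ is greater than that in $N$, then the least depth
in $\pi(N')$ is greater than that in $\pi(N)$.

\noindent (b) If a term link $y'$ is created by a call of $y$, and their
components $M'$ and $M$ are distinct, then $o(M') < o(M)$.

\pf (a) Let us consider that $y_{0}$ is created by an initial call. The calls
form a tree, in which a call of $y$ is a child of the call that created $y$.
Going down this tree, dates do not decrease and the depths of the images under
$\pi$ increase strictly. If $y'$ is created by a call of $y$, a link free in
$D_{y'}$ is either created by this same call or free in $D_{y}$. So the two ends
of an edge are created by comparable calls. It follows that, among the calls
creating the links of a connected set, one of least depth is an ancestor of all
the others. It gives both the least date and the least depth of the set. This
call for $N'$ is a descendant of the one for $N$, and a strict one since their
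dates differ.

(b) Let $S$ be the set of the links of $M'$ created by this call. A link free in
the type of a term link of $S$ is not free in $D_{y}$, since $M' \neq M$. So it
is created by this call and belongs to $S$. Conversely, a term link created by
this call belongs to $S$ as soon as a link of $S$ is free in its type. Hence
$\pi(S)$, together with the vertices below its nodes, is closed under adjacency
in the graph of $B$. This set contains $\pi(y')$ and not $\pi(y)$. So the block
of $\pi(y')$ is a successor of the block of $\pi(y)$.

\head{Definition:} Labeled Unfolding

A {\it labeling} is a map $\ell$ from the links to a set of {\it letters}. We
consider the group generated by the letters, the only relations being that the
square of each letter is $1$. Each element has a unique {\it reduced word}, in
which no two adjacent letters are equal.

Given $\ell$ and a natural number $p$, we define for each element $a$ of this
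group a substitution $t \mapsto t^{a}$. It fixes the variables of $\Gamma$ and
the private type variables of date less than $p$. It sends every other private
variable $x$ to a new variable $x^{a}$, and it sends a link $e$ to:
$$e^{a} = \df(e)^{a\,\ell(e)}$$
We say that $\ell$ is {\it $p$-admissible} if $\ell(Y) = \ell(y)$ for every edge
of $H$ whose end $Y$ has date at least $p$.

\vspace{8pt}
One may think of a graph with the two sides as vertices and one edge for each
letter. The labeled unfolding puts a copy of a side at each vertex of the
universal covering of this graph.

\head{Proposition 7:} If $\ell$ is $p$-admissible and $t$ is an $s$-term of type
$C$, then $t^{a}$ has type $C^{a}$, each variable $u^{b}$ being given the type
$U^{b}$ where $U$ is the type of $u$.

\pf By induction on the protocol and the substitution lemma, it is enough to
check that $(D_{y}\view{s})^{a} = (D_{y}\view{1-s})^{a\,\ell(y)}$ for each term
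link $y$. Let $Y$ be a link free in $D_{y}$. If it has side $s$, it is replaced
by $\df(Y)^{a}$ on the left and by $\df(Y)^{a\,\ell(y)\ell(Y)}$ on the right.
Otherwise it is replaced by $\df(Y)^{a\,\ell(Y)}$ and by $\df(Y)^{a\,\ell(y)}$.
If its date is at least $p$, these types are equal since $\ell(Y) = \ell(y)$. If
its date is less than $p$, they are equal since $\df(Y)^{b}$ does not depend on
$b$.

\head{Definition:} Route

Take first the labeling in which each link is its own letter. Forgetting the
exponents turns $\er{t_{w}^{1}}$ into $\er{\widehat{t_{w}}}$. This only renames
free variables, so reductions lift, and $\er{t_{w}^{1}}$ reduces to
$u_{w}^{\gamma(w)}$ for a unique element $\gamma(w)$, the {\it route} of $w$.
This variable occurs in $t_{w}^{1}$. So $\gamma(w) = y_{1}...y_{k}$, where
$y_{1}$ occurs in $t_{w}$, $y_{i+1}$ occurs in $\df(y_{i})$ and $u_{w}$ occurs
in $\df(y_{k})$. In particular the route of the root is $y_{0}$.

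Let $X$ be a non-isolated bound variable of $A$, private on side $s$. Since
$X\rho_{1-s}$ unfolds to $X$, it is a link $Y_{1}$, and there is a chain with
$\df(Y_{i}) = Y_{i+1}$ and $\df(Y_{k}) = X$. The {\it route} of $X$ is
$\gamma(X) = Y_{1}...Y_{k}$.

\vspace{8pt}
In both cases the links of the chain are declared after the private variable and
at the same date. So {\it the route of a vertex of depth $d$ is a product of
links of date $d$}. Any labeling $\ell$ extends to a homomorphism of groups. By
renaming the exponents, we get for the unfolding labeled by $\ell$:
\begin{equation}
\er{t_{w}^{a}} \equiv u_{w}^{a\,\ell(\gamma(w))}
\label{route}
\end{equation}
Likewise $(X\rho_{1-s})^{a} = X^{a\,\ell(\gamma(X))}$ when $X$ is private on
side $s$ and has depth at least $p$.

\head{Proposition 8:} If $\ell$ is $p$-admissible and $X$ is a bound variable of
$A$, of depth at least $p$ and free in $A_{w}$, then $\ell(\gamma(w))$ is
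$\ell(\gamma(X))$ or its inverse.

\pf Let $a = \ell(\gamma(w))$, $b = \ell(\gamma(X))$, and let $s$ be the side of
$u_{w}$. The variable $u_{w}^{a}$ has type $(A_{w}\rho_{s})^{a}$. The term
$t_{w}^{1}$ has type $(A_{w}\rho_{1-s})^{1}$ by Proposition 7, and its erasure
is equivalent to $u_{w}^{a}$. Both $(X\rho_{s})^{a}$ and $(X\rho_{1-s})^{1}$ are
variables, so by Proposition 4 they are equal. If $X$ has side $s$ this says
$X^{a} = X^{b}$, and otherwise it says $X^{ab} = X^{1}$.

\head{Proposition 9:} Let $w$ be a node of depth $d$ and $c$ a child of $w$. Let
$\ell$ be a $0$-admissible labeling such that $\ell(e) = \ell(y)$ whenever $e$
is created at date $d+1$ by a call of $y$. Then $\ell(\gamma(c))$ is the inverse
of $\ell(\gamma(w))$.

\pf We take $p = 0$. For a stack for $(s,V)$ we define a list of arguments,
empty for the empty stack, by
$(\vec{q} \cdot \sigma)^{a} = \vec{q}^{\,a\,\ell(V)}~\sigma^{a\,\ell(V)}$. The
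{\it value at $a$} of a state $(t,\sigma)$ is $(t^{a}~\sigma^{a})$.

Consider the evaluation made while visiting $w$. A contraction reduces the value
at $a$. For a call of $y$, we use the notations of the definition of evaluation.
The links created have the letter $\ell(y)$, so
$t^{a} = (t'^{\,a\,\ell(y)}~\vec{q}^{\,a})$. If $Z$ is a link, it is among
$\vec{Y}$ or free in $D_{y}$, so $\ell(Z) = \ell(y)$. Thus in each of the three
cases the value at $a$ of the state is the value at $a\,\ell(y)$ of the next
one.

Therefore $(t_{w}^{1}~\vec{X}^{1}~u_{c_{1}}^{1}~...~u_{c_{m}}^{1})$ reduces, for
some $a$, to a term
$(u_{w}^{a}~\vec{T}^{a}~t_{c_{1}}^{a}~...~t_{c_{m}}^{a}~...)$. Erasing types and
using (\ref{route}) for $w$, we get $a = \ell(\gamma(w))$ and
$\er{t_{c}^{a}} \equiv u_{c}^{1}$. Using (\ref{route}) for $c$, we get
$a\,\ell(\gamma(c)) = 1$.

\head{Definition:} Carrier

Let $H_{p}$ be the subgraph of $H$ induced by the links of date at least $p$.
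The labeling $\ell_{p}$ sends each of these links to its component in $H_{p}$,
and each other link $e$ to $\{e\}$. It is $p$-admissible. For a vertex $v$ of a
block of $A$, of depth at least $p$, we let $L_{p}(v)$ be the set of the letters
of the reduced word of $\ell_{p}(\gamma(v))$. These sets have three properties.
\begin{itemize}
\item[(i)] Each member of $L_{p}(v)$ is connected and contains a link whose date
is the depth of $v$.
\item[(ii)] $L_{p}$ is constant on each connected set of vertices of depths at
least $p$. This follows from Proposition 8.
\item[(iii)] If $p \leq p' \leq \mathrm{depth}(v)$, each member of $L_{p}(v)$
includes a member of $L_{p'}(v)$. Indeed $\ell_{p}(\gamma(v))$ is obtained from
the reduced word of $\ell_{p'}(\gamma(v))$ by replacing each letter by the
component of $H_{p}$ that includes it.
\end{itemize}
By (ii), $L_{0}$ is constant on a block $K$ of $A$. We call its members the
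{\it carriers} of $K$. Since $K$ contains a node, they are components of $H$
containing a term link. A carrier is {\it old} if it contains a link whose date
is less than the least depth of $K$.

\head{Proposition 10:} If $M$ is a carrier of $K$ then
$\mathrm{rank}(K) \leq \mathrm{rank}(M)$, and the inequality is strict if $M$ is
old.

\pf Let $K_{0} \supseteq ... \supseteq K_{r}$ be connected subsets of $K$ with
least depths $p_{0} < ... < p_{r}$, and let $v \in K_{r}$. By (iii) there are
sets $M \supseteq M_{0} \supseteq ... \supseteq M_{r}$ with
$M_{i} \in L_{p_{i}}(v)$. By (ii), $M_{i}$ also belongs to $L_{p_{i}}(v_{i})$
for a vertex $v_{i} \in K_{i}$ of depth $p_{i}$. By (i), its least date is
exactly $p_{i}$. By Proposition 6(a), the connected sets
$\pi(M_{0}) \supseteq ... \supseteq \pi(M_{r})$ have strictly increasing least
depths. If $M$ is old, its least date is less than $p_{0}$, and $\pi(M)$ can be
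put in front of this sequence.

\head{Proposition 11:} Let $M$ be a carrier of $K$, and $K'$ a successor of $K$.
Then either $M$ is an old carrier of $K'$, or $K'$ has a carrier $M'$ with
$o(M') < o(M)$.

\pf Let $w \in K$ be the parent of $K'$, $d$ its depth, and $c \in K'$ a child
of $w$. We let $\ell(e) = \ell_{0}(e)$ if $e$ has date at most $d$, and
$\ell(e) = \ell(y)$ if $e$ is created at a later date by a call of $y$.

We check, by induction on the declaration of $y'$, that $\ell(Y) = \ell(y')$
when $Y$ is free in $D_{y'}$. This is clear if $y'$ has date at most $d$.
Otherwise $y'$ is created by a call of some $y$, and $Y$ is created by the same
call or is free in $D_{y}$. In both cases $\ell(Y) = \ell(y) = \ell(y')$. So
$\ell$ is $0$-admissible, and $\ell = \varphi \circ \ell_{0}$ for some map
$\varphi$ on the components of $H$.

We have $\ell(\gamma(w)) = \ell_{0}(\gamma(w))$, so $M$ occurs in the reduced
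word of this element. By Proposition 9 it occurs in that of $\ell(\gamma(c))$.
Hence $M = \varphi(M')$ for some $M' \in L_{0}(c)$. If $M' = M$, this carrier of
$K'$ contains a link of date $d$, while the least depth of $K'$ is $d+1$. So it
is old. If $M' \neq M$, take a term link $y' \in M'$. Since $\ell(y') = M$, it
descends from a term link of $M$ by a sequence of calls. Along this sequence the
component changes at least once, and Proposition 6(b) gives $o(M') < o(M)$.

\head{Proposition 12:} If $M$ is a carrier of $K$ then $o(K) \leq o(M)$, and the
inequality is strict if $M$ is old.

\pf By induction on the tree of blocks of $A$, from the leaves. Following the
definition of the order, we write $o(K) = \alpha + \omega^{r}$ and
$o(M) = \alpha' + \omega^{r'}$, where $r$ and $r'$ are the ranks. By Proposition
11 and the induction hypothesis, every successor of $K$ has order less than
$o(M)$. So $\alpha < o(M)$, and $\alpha \leq \alpha' + \xi$ for some
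$\xi < \omega^{r'}$. By Proposition 10 we have $r \leq r'$, hence
$\xi + \omega^{r} \leq \omega^{r'}$. If $M$ is old we have $r < r'$, hence
$\xi + \omega^{r} < \omega^{r'}$.

\head{Theorem 1:} Let $A$ and $B$ be any types of system $F$. If $A \ret B$ then
$o(A) \leq o(B)$. If $A \wret B$ then $o(A^{\flat}) \leq o(B^{\flat})$.

\pf Under (I) or (II), the component $\{y_{0}\}$ is a carrier of the block of
the root of $A$, and its order is $o(B)$. So $o(A) \leq o(B)$ by Proposition 12.
Passing to tree forms, this proves the first statement.

If $A \wret B$, then by Proposition 3 the same relation holds between the tree
forms of $A^{\flat}$ and $B^{\flat}$. It remains to obtain (II) for these types.
A bound variable of $A^{\flat}$ either comes from a $\bot$, and is isolated, or
has a negative occurrence in its scope, that is a positive one in a child of its
node. Next we delete the vacuous quantifiers in the typing derivations of the
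coder and the decoder, context included. An abstraction $\lambda X.t$
introducing such a quantifier becomes $t[X \la \bot]$, and an application
$(t~T)$ eliminating one becomes $t$. The deletion commutes with substitution of
types, so the terms obtained are well-typed. They have the same erasures as
before, and the same types, since $A^{\flat}$ and $B^{\flat}$ have no vacuous
quantifier.

\section{The Existence of Universal Types}

We first show that the finite iterates of any type operator, positive or not,
are retracts of a single type. The construction is a syntactic counterpart of
Scott's inverse limit \cite{Scott}.

\head{Proposition 13:} For a type $\Phi(P)$ let:
$$\Phi^{\omega}(P) = \Pi Z.(P \ra Z) \ra (Z \ra P) \ra
(\Nat \ra \Phi(Z) \ra Z) \ra (\Nat \ra Z \ra \Phi(Z)) \ra Z$$
Then $\Phi^{k}(P) \ret \Phi^{\omega}(P)$ for every natural number $k$.

\pf Let $f_{0}, g_{0}, a, b$ be variables of the four argument types. We define
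$f_{j}:\Phi^{j}(P) \ra Z$ and $g_{j}:Z \ra \Phi^{j}(P)$ by:
$$f_{j+1} = (a~\overline{j}) \circ \Phi[f_{j},g_{j}] \qquad
g_{j+1} = \Phi[g_{j},f_{j}] \circ (b~\overline{j})$$
The coder is
$\lambda x.\lambda Z.\lambda f_{0}.\lambda g_{0}.\lambda a.\lambda b.(f_{k}~x)$.
The decoder instantiates $Z$ by $[P,\Phi(P),...,\Phi^{k}(P)]$. Let
$(i_{j},p_{j})$ be the retractions for the components of this type. The decoder
supplies $i_{0}$ and $p_{0}$ for $f_{0}$ and $g_{0}$, and for $a$ and $b$ terms
such that, for $j < k$:
$$(a~\overline{j}) \equiv i_{j+1} \circ \Phi[p_{j},i_{j}] \qquad
(b~\overline{j}) \equiv \Phi[i_{j},p_{j}] \circ p_{j+1}$$
We have $\Phi[p_{j},i_{j}] \circ \Phi[i_{j},p_{j}] \equiv \id$. So, by induction
on $j \leq k$, this substitution turns $f_{j}$ into $i_{j}$ and $g_{j}$ into
$p_{j}$. The decoder thus obtains $(i_{k}~x)$, to which it applies $p_{k}$.

\vspace{8pt}
Next, any number of quantifiers can be sent through a fixed type.

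\head{Proposition 14:} For a type $G(Y)$ let:
$$E(Y) = (\Pi X.(X \ra Y) \ra (Y \ra X) \ra G(Y)) \ra G(Y)$$
$$Q_{G}(P) = \Pi Y.(P \ra Y) \ra (Y \ra P) \ra (\Nat \ra E(Y)) \ra G(Y)$$
Let $D(X_{0},...,X_{n})$ be a type with no other free variable, such that
$D(Y,...,Y) \ret G(Y)$. Then
$\Pi X_{1}...\Pi X_{n}.D(P,X_{1},...,X_{n}) \ret Q_{G}(P)$.

\pf Let $(f,g)$ be the given retraction. The coder sends $x$ to
$\lambda Y.\lambda i_{0}.\lambda p_{0}.\lambda a.t_{1}$, where:
$$t_{j} = (a~\overline{j}~\lambda X_{j}.\lambda i_{j}.\lambda p_{j}.t_{j+1})
~~\mbox{for}~1 \leq j \leq n \qquad
t_{n+1} = (f~(D[\vec{\imath},\vec{p}\,]~(x~X_{1}~...~X_{n})))$$
The decoder sends $z$ to:
$$\lambda X_{1}...\lambda X_{n}.
(D[\vec{p},\vec{\imath}\,]~(g~(z~Y~i_{0}~p_{0}~a)))$$
In this term, $g$ included, $Y$ stands for $[P,X_{1},...,X_{n}]$ and the
$(i_{j},p_{j})$ for the retractions for its components, and $a$ is a term such
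that $(a~\overline{j}) \equiv \lambda h.(h~X_{j}~i_{j}~p_{j})$. The composite
sends $x$ to
$\lambda \vec{X}.(D[\vec{p},\vec{\imath}\,]~(g~(f~(D[\vec{\imath},\vec{p}\,]~
(x~\vec{X})))))$, which is equivalent to $x$.

\head{Definition:} Degree

The {\it degree} of a type is the least $r$ such that all its blocks containing
a variable have rank less than $r$. A type of order less than $\omega^{r}$ has
degree at most $r$.

\head{Proposition 15:} For each $r$ there is a type $U_{r}(W)$, with $W$ as only
free variable, such that $A \ret U_{r}(W)$ for every type $A$ of degree at most
$r$ with no free variable other than $W$.

\pf By induction on $r$. In a type of degree $0$ all the bound variables are
isolated. Up to isomorphism it is built from $W$ and $\bot$ with arrows and
vacuous quantifiers. Let $\Psi(P) = [P,\bot,P \ra P,\Pi X.P]$. By induction on
its structure, such a type is a retract of $\Psi^{k}(W)$ for all large enough
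$k$. By Proposition 13 we can take $U_{0} = \Psi^{\omega}$.

Suppose $U_{r}$ defined. We write $Q$ for $Q_{U_{r}}$ and we now let:
$$\Psi(P) = [P,~Q(P),~\Pi R.Q([P,R]) \ra R] \qquad U_{r+1} = \Psi^{\omega}$$
Let $A$ be in tree form, of degree at most $r+1$, with no free variable other
than $W$. We must show that it is a retract of some $\Psi^{k}(W)$.

Let $K$ be a block with parent $w$, and $V$ the target of $w$. Let $\vec{X}$ be
the variables of $K$ bound at $w$, and $\vec{C}$ the types of the children of
$w$ that belong to $K$. We distinguish two cases:
$$S_{K} = \Pi \vec{X}.\vec{C} \ra V~~\mbox{if}~V \in \vec{X} \qquad
S_{K} = \Pi R.(\Pi \vec{X}.\vec{C} \ra R) \ra R~~\mbox{otherwise}$$
By Proposition 1, only $W$ can be free in $S_{K}$. The variables $\vec{X}$ occur
in no other child of $w$, so up to isomorphism $A_{w}$ ends with
$\Pi \vec{X}.\vec{C} \ra V$. In the first case this type is $S_{K}$. In the
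second it is a retract of $S_{K} \ra V$, with the coder
$\lambda x.\lambda z.(z~V~x)$ and the decoder
$\lambda y.\lambda \vec{X}.\lambda \vec{c}.
(y~\lambda R.\lambda h.(h~\vec{X}~\vec{c}\,))$.

To {\it cut} $K$ is to delete $\vec{X}$ and $\vec{C}$ from $A_{w}$, and to put a
new free variable $P_{K}$ as its target in the first case, or as an additional
argument in the second. By compatibility, a type is a retract of the one
obtained by cutting $K$ and substituting $S_{K}$ for $P_{K}$.

We show, from the leaves of the tree of blocks, that each $S_{K}$ is a retract
of some $\Psi^{k}(W)$. Since $P \ret \Psi(P)$, the induction hypothesis gives
one type $P = \Psi^{k}(W)$ having as retracts $W$ and the $S_{K'}$ for all the
successors $K'$ of $K$. Let $D$ be obtained by cutting these successors in
$\vec{C} \ra V$ in the first case, and in $\vec{C} \ra R$ in the second. A
non-isolated bound variable of $D$ is a variable of $K$ bound at a node of $K$.
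So a block of $D$ containing a variable is a connected subset of $K$, with a
greater least depth than $K$. Its rank is less than that of $K$, which is then
at most $r$.

Thus $D$ has degree at most $r$, and Proposition 14 applies to it with
$G = U_{r}$. Its free variables other than $\vec{X}$ stand for retracts of $P$
in the first case, and of $[P,R]$ in the second. We get $S_{K} \ret Q(P)$ in the
first case, and $\Pi \vec{X}.\vec{C} \ra R \ret Q([P,R])$ in the second. In both
cases $S_{K} \ret \Psi(P)$.

At last, cutting in $A$ the successors of the block of the root leaves a type of
degree $0$. The same argument, with $\vec{X}$ empty, gives
$A \ret Q(P) \ret \Psi(P)$ for some $P = \Psi^{k}(W)$.

\head{Theorem 2:} Let $\mathcal{A}$ be a set of closed types of system $F$.
There is a closed type $B$ such that $A \ret B$ for all $A \in \mathcal{A}$ if
and only if $\sup_{A \in \mathcal{A}} o(A) < \omega^{\omega}$. The same holds
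for $\wret$, with $o(A^{\flat})$ in place of $o(A)$.

\pf The condition is necessary by Theorem 1. Conversely, if all the orders are
less than $\omega^{r}$, we take $B = U_{r}(\bot)$. For $\wret$ we apply this to
the types $A^{\flat}$ and use Proposition 3.

\head{Remark:} So no type of system $F$ has all the closed types of system $F$
as retracts. In $F_{\omega}$ such a type exists. Our construction gives
$U_{r+1} = (\Theta~U_{r})$ for a fixed constructor $\Theta$. With $G$ of kind
$\Prop \ra \Prop$ and $T$ of kind $(\Prop \ra \Prop) \ra \Prop$, let:
$$U = \Pi R.\Pi T.(T~U_{0}) \ra (\Pi G.(T~G) \ra (T~(\Theta~G))) \ra
(\Pi G.(T~G) \ra (G~\bot) \ra R) \ra R$$
Then $U_{r}(\bot) \ret U$ for every $r$. The coder builds a term of type
$(T~U_{r})$ from the first two arguments, and gives it with its input to the
third. The decoder takes $R = U_{r}(\bot)$ and:
$$(T~G) = [(G~\bot) \ra R,~(\Theta~G~\bot) \ra R,~...,~
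(\Theta^{r}~G~\bot) \ra R]$$
Its first argument is a tuple whose last component is the identity, its second
shifts a tuple to the left, and its third selects the first component.

\section{The Height of the Hierarchy}

\head{Definition:} Height

For a well-founded relation $\prec$ we let
$h(B) = \sup \{h(A)+1~|~A \prec B\}$. The {\it height} of $\prec$ is the
supremum of the ordinals $h(B)+1$.

\head{Theorem 3:} Let $\Phi(P)$ be a type in which $P$ occurs on the left of an
arrow. The relation $A \prec B$ defined on the types of system $F$ by
$\Phi(A) \ret B$ is well-founded, and its height is $\omega^{\omega}$. The same
holds for the relation defined by $\Phi(A) \wret B$.

\pf If $\Phi(A) \ret B$ then $o(A) < o(B)$, by Proposition 2 and Theorem 1. If
$\Phi(A) \wret B$ then $o(A^{\flat}) < o(B^{\flat})$ in the same way, since
$\Phi(A)^{\flat} = \Phi^{\flat}(A^{\flat})$. So both relations are well-founded
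and $h(B) < \omega^{\omega}$ for all $B$.

For both relations, $B \ret B'$ implies $h(B) \leq h(B')$ by transitivity. Let
$\Phi_{0} = \Phi$ and $\Phi_{r+1} = (\Phi_{r})^{\omega}$. We show by induction
on $r$ that $h(\Phi_{r}(A)) \geq h(A) + \omega^{r}$ for all $A$. For $r = 0$
this holds because $A \prec \Phi(A)$. Then, by Proposition 13:
$$h(\Phi_{r+1}(A)) \geq \sup_{k} h(\Phi_{r}^{k}(A)) \geq
\sup_{k}\,(h(A) + \omega^{r} \cdot k) = h(A) + \omega^{r+1}$$

\head{Remark:} Let $m$ be any map from types to ordinals that is monotone for
$\ret$ and such that $m(A) < m(A \ra \bot)$ for all $A$. Then $m \geq h$, for
$\Phi(P) = P \ra \bot$. So no notion of order with these two properties has its
values bounded below $\omega^{\omega}$. In particular none has only finite
values.

\head{Remark:} A well-founded relation has no loop. So there is no type $N$ with
$(N \ra X) \ra X \wret N$. The positive recursive type $\mu P.(P \ra X) \ra X$
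of \cite{Mendler}, with an unfolding that cancels its folding, is therefore not
definable by a translation that leaves the constructs of system $F$ unchanged,
even if types are erased before terms are compared. Definability of recursive
types up to $\beta\eta$-equivalence is the question raised in \cite{SU} and
\cite{TLCA}.

\head{Remark:} The transfinite part of the order also excludes a strictly
positive type, that of the trees whose branching type is stored at each node.
Suppose given a type $N$, a new variable $X$, and terms
$$c:\Pi Z.(Z \ra N) \ra N \qquad
\mathit{case}:(\Pi Z.(Z \ra N) \ra X) \ra N \ra X$$
such that $(\mathit{case}~k~(c~Z~a)) \equiv (k~Z~a)$ for variables $k$, $Z$ and
$a$. Then $\Pi Z.(Z \ra N) \ra X$ is a retract of $N \ra X$, with the coder
$\mathit{case}$ and the decoder $\lambda y.\lambda Z.\lambda a.(y~(c~Z~a))$. If
$o(N) = \alpha + 1$, these two types have orders $\alpha + \omega + 1$ and
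$\alpha + 2$, which contradicts Theorem 1.

\section*{Conclusion}

The order of simple types extends to system $F$ as an ordinal that is monotone
under retractions, with or without erasure of types. It decides which sets of
closed types have a universal type, and the ordinal $\omega^{\omega}$ in which
it takes its values cannot be lowered.

Two questions are left open. For an individual type $B$ we have only shown that
$h(B) \leq o(B)$, and we do not know whether $h(B)$ can be computed. In
$F_{\omega}$, the type $U$ lies above the whole hierarchy of system $F$. Our
proof of monotonicity does not apply to this calculus, where a type link can
take as argument a variable declared after it. We do not know whether the
relation of Theorem 3 is still well-founded there.

\begin{thebibliography}{99}

\bibitem{BL} K. Bruce, G. Longo, Provable Isomorphisms and Domain Equations in
Models of Typed Languages, {\it Symposium on Theory of Computing}, 1985.

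\bibitem{LPS} U. de'Liguoro, A. Piperno, R. Statman, Retracts in Simply Typed
$\lambda\beta\eta$-Calculus, {\it Logic in Computer Science}, 1992.

\bibitem{Dowek} G. Dowek, The Undecidability of Pattern Matching in Calculi
where Primitive Recursive Functions are Representable, {\it Theoretical Computer
Science}, 107, 1993. arXiv:2306.05876.

\bibitem{Geuvers} H. Geuvers, The Church-Rosser Property for
$\beta\eta$-Reduction in Typed $\lambda$-Calculi, {\it Logic in Computer
Science}, 1992.

\bibitem{GLT} J.-Y. Girard, Y. Lafont, P. Taylor, {\it Proofs and Types},
Cambridge University Press, 1989.

\bibitem{GMZ} D. Grossman, G. Morrisett, S. Zdancewic, Syntactic Type
Abstraction, {\it ACM Transactions on Programming Languages and Systems}, 22, 6,
2000.

\bibitem{LL} S. B. Lassen, P. B. Levy, Typed Normal Form Bisimulation for
Parametric Polymorphism, {\it Logic in Computer Science}, 2008.

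\bibitem{Mendler} N. P. Mendler, Recursive Types and Type Constraints in
Second-Order Lambda Calculus, {\it Logic in Computer Science}, 1987.

\bibitem{Mitchell} J. C. Mitchell, Polymorphic Type Inference and Containment,
{\it Information and Computation}, 76, 1988.

\bibitem{Padovani} V. Padovani, Retracts in Simple Types, {\it Typed Lambda
Calculi and Applications}, 2001.

\bibitem{RU} L. Regnier, P. Urzyczyn, Retractions of Types with Many Atoms,
arXiv:cs/0212005, 2002.

\bibitem{Scott} D. Scott, Continuous Lattices, {\it Toposes, Algebraic Geometry
and Logic}, Lecture Notes in Mathematics 274, Springer-Verlag, 1972.

\bibitem{SU} Z. Sp{\l}awski, P. Urzyczyn, Type Fixpoints: Iteration vs.
Recursion, {\it International Conference on Functional Programming}, 1999.

\bibitem{TLCA} P. Urzyczyn, Can Recursive Types be Defined in System $F$?,
{\it TLCA List of Open Problems}, Problem 17.

\end{thebibliography}

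\end{document}
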